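# Optimal Wasserstein Certificates for Smoothed Probabilistic Forecasters

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing limits how far an input perturbation can move a probabilistic forecast. Yoon, Park, Ryu and Wang (2022) bounded this movement in Wasserstein distance for one time step and infinitesimal perturbations. We determine the best possible certificate at every perturbation radius and for every scalar forecast distribution. It is the maximum of a convex functional over all 1-Lipschitz statistics. Our main theorem shows that statistics with $O(\log(1/\varepsilon))$ turning points attain this maximum up to relative error $\varepsilon$, uniformly over forecast distributions. No fixed number of turning points gives the exact value. For fixed radius and accuracy, the theorem yields a near-linear-time algorithm. We also certify the joint law of a multi-horizon forecast by a closed-form bound. For radius $\eta$ and noise level $\sigma$, this bound is within a factor $1+O((\eta/\sigma)^{2/3})$ of the best certificate based on the marginals, and the exponent is sharp.

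## 1 INTRODUCTION

Decisions about inventories, capacity and prices often depend on a whole predictive distribution. A guarantee against tampered inputs should therefore control how far that distribution can move. Yoon et al. (2022) measured the movement in the 1-Wasserstein distance $W_1$ and controlled it by adding Gaussian noise to the input. Let $G_{x,\sigma}$ be the cdf of a smoothed scalar forecast, and let $\phi,\Phi$ be the standard normal density and cdf. Their main theorem states that

$$
\limsup_{\|\delta\|_2\to0}\frac{W_1(G_{x,\sigma},G_{x+\delta,\sigma})}{\|\delta\|_2}\le\frac1\sigma\int_{\mathbb R}\phi\big(\Phi^{-1}(G_{x,\sigma}(r))\big)\,dr, \tag{1}
$$

if the integral is locally bounded in $x$.

An actual attack has positive size and affects many time steps together. At a positive radius, one can bound each value of the perturbed cdf by the Neyman–Pearson lemma and integrate. The result is valid but loose, because the two tails of the forecast compete for the same region of input space. To our knowledge, the best certificate was not known even for one time step.

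**Contributions.** We characterize the smallest valid $W_1$ certificate that uses the same information as (1), namely the clean forecast distribution. We show that an explicit sequence of finite-dimensional problems converges to it exponentially fast (Theorem 1), which gives an algorithm (Corollary 2). We then prove a finite-radius bound for entire forecast paths (Theorem 4). Its small-radius limit extends (1) to joint laws, with the same constant and a weaker hypothesis (Corollary 5). Finally, we show that the optimal certificate strictly improves the integrated Neyman–Pearson bound for every continuous forecast for which that bound is finite. The improvement can approach a factor of two (Proposition 6).

### 1.1 Related Work

**Certificates for probabilistic forecasts.** Besides (1), Yoon et al. (2022) give a global bound that requires tail estimates uniform over all inputs. Its constant grows with the input length. Liu et al. (2023) treat multivariate forecasts at finite radius, but they bound the uniform distance between cdfs, which does not control $W_1$ for unbounded outputs. Figueiredo et al. (2026) certify coverage regions for a clustered smoothing of stochastic predictors.

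**Certificates for a fixed statistic.** Sharp bounds are known for one probability (Cohen et al., 2019), one quantile (Chiang et al., 2020), and the mean of one score with known cdf (Kumar et al., 2020). Zhang and Frank (2026) certify a smoothed mean from variance and gradient information. A Wasserstein certificate must cover all Lipschitz statistics at once. Finding the worst of them is the problem solved here.

**Tools from probability.** The functional $J$ below is the one underlying the certificate of Kumar et al. (2020). In risk theory it is the loading of the Wang transform (Wang, 2000). Describing attainable pairs of laws by testing inequalities is Blackwell's approach, as used by Dong et al. (2022). Dzindzalieta (2013) identifies extremal Lipschitz functions for a different objective, deviation probabilities. For joint laws we use the standard maximal reflection coupling (Lindvall and Rogers, 1986; Bou-Rabee et al., 2020). Our main new tools are Lemmas 9 and 10.

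## 2 PRELIMINARIES

### 2.1 Smoothed Probabilistic Forecasters

A forecaster $f$ is a Markov kernel from $\mathbb R^T$ to $\mathbb R^\tau$, and $f(x)$ denotes its random output. Its smoothed version is $g_\sigma(x)=f(x+\sigma Z)$, where $Z\sim\mathcal N(0,I_T)$ is independent of the randomness in $f$.

The distance $W_1$ is the infimum of $\mathbb E\|Y-Y'\|_1$ over couplings, and it may be infinite. For $\tau=1$ it equals the $L^1$ distance between the cdfs.

### 2.2 The Neyman–Pearson Bound

Fix an attack radius $\eta>0$. Set $\rho=\eta/\sigma$ and

$$
h(u)=\Phi\big(\Phi^{-1}(u)+\rho\big)-u,\qquad 0\le u\le1.
$$

Under a perturbation $\|\delta\|_2\le\eta$, an event of probability $u$ gains at most $h(u)$ and loses at most $h(1-u)$ (Lemma 7). Hence a scalar forecast with law $\mu$ and cdf $G$ moves in $W_1$ by at most

$$
U(\mu)=\int_{\mathbb R}h\big(\min\{G(r),1-G(r)\}\big)\,dr. \tag{2}
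$$

This is the bound obtained by integrating the cdf band of Chiang et al. (2020).

## 3 DEFINING THE OPTIMAL CERTIFICATE

**Definition 1.** For a law $\mu$ on $\mathbb R$, let

$$
\mathrm{Opt}(\mu)=\sup\big\{W_1(g_\sigma(x),g_\sigma(x+\delta)):\ f\text{ satisfies }g_\sigma(x)\sim\mu,\ \|\delta\|_2\le\eta\big\}.
$$

Every valid certificate that depends only on $\mu,\eta,\sigma$ is at least $\mathrm{Opt}(\mu)$.

**Connection to adversarial statistics.** For a 1-Lipschitz function $\chi:\mathbb R\to\mathbb R$, define

$$
J(\chi)=\int_{\mathbb R}h\big(\mu\{\chi>t\}\big)\,dt. \tag{3}
$$

This is the largest possible increase in the expectation of $\chi$. Duality gives $\mathrm{Opt}(\mu)=\sup_\chi J(\chi)$ (Lemma 8). That identity alone does not make the certificate computable. It maximizes a convex functional, and for a law with $n$ atoms there are $2^{n-1}$ extreme choices of slopes between consecutive atoms.

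**Definition 2.** Let $V_k(\mu)$ be the supremum of $J(\chi)$ over continuous piecewise linear $\chi$ with slopes $\pm1$ and at most $k$ turning points.

Thus $V_0$ tests $\pm y$, and $V_1$ also tests $\pm|y-c|$. In general, $V_k$ is a maximization over at most $k$ real parameters and one sign.

## 4 THEORY AND ALGORITHM

All proofs are in Appendix A.

### 4.1 Optimal Certificates for One-Step Forecasts

Define

$$
u_\circ=\Phi\Big(-\frac\rho2-\frac{\log2}{\rho}\Big),\qquad \beta=h(u_\circ).
$$

The constant $\beta$ depends only on $\rho$ and satisfies $\log(1/\beta)=O(1+\rho^{-2})$. It is about $0.31$ at $\rho=1$ and $0.65$ at $\rho=2$.

**Theorem 1.** *For every law $\mu$ on $\mathbb R$, every $\rho>0$ and every integer $j\ge1$,*

$$
V_{2j+1}(\mu)\ \le\ \mathrm{Opt}(\mu)\ \le\ \Big(1+\frac{2^{-j}}{\beta}\Big)V_{2j+1}(\mu). \tag{4}
$$

The right side of (4) is a valid certificate for every base forecaster, and the left side is approached by explicit forecasters. The relative gap does not depend on $\mu$ or on the input length. No density, tail or continuity assumption is needed.

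**Computing the certificate.** A sign pattern $s:[0,1]\to\{\pm1\}$ on quantile levels defines the statistic

$$
\chi_s(y)=-\int_0^y s(G(r))\,dr.
$$

It suffices to search a list of patterns that does not depend on $\mu$.

> **Algorithm 1: Near-optimal Wasserstein certificate**
>
> **Input:** $\mu$, $\rho$, and $\varepsilon\in(0,1/10]$.
>
> 1. Set $j=\lceil\log_2(1/(\beta\varepsilon))\rceil$, $\theta=\varepsilon^2\Phi(-2-4\rho)$ and $u_1=\Phi(-\rho/2-\rho^{-1}\log(1+1/\varepsilon))$.
> 2. Form a grid from the points $u_1(1+\theta)^i<1/2$ with $i\ge0$, their reflections about $1/2$, and $1/2$ itself.
> 3. Compute the maximum $J_{\max}$ of $J(\chi_s)$ over patterns with at most $2j+3$ sign changes, all at grid points.
>
> **Output:** $J_{\max}/(1-5\varepsilon)$.

**Corollary 2.** *The output of Algorithm 1 lies between $\mathrm{Opt}(\mu)$ and $(1+10\varepsilon)\mathrm{Opt}(\mu)$. If $\mu$ has $n\ge2$ atoms, the algorithm uses $n\log n\cdot\exp(O_\rho(\log^2(1/\varepsilon)))$ arithmetic operations and evaluations of $h$.*

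The certificate can also be estimated from samples. Suppose the outputs lie in an interval of length $R$, and let $\hat\mu$ be the empirical law of $n$ independent forecasts. If $d=\sqrt{\log(2/\alpha)/(2n)}\le1/2$, then with probability at least $1-\alpha$,

$$
|\mathrm{Opt}(\mu)-\mathrm{Opt}(\hat\mu)|\le R\max_{u\le d}h(u). \tag{5}
$$

**Necessity of many turning points.** One might expect the worst statistic to be $\pm y$ or $|y-c|$. This is false, and the error term in (4) cannot be removed for any $j$.

**Proposition 3.** *For every $\rho>0$ and every $k\ge0$, there is a finitely supported $\mu$ with $V_k(\mu)<\mathrm{Opt}(\mu)$.*

### 4.2 Joint Certificates for Multi-Horizon Forecasts

Closeness of the marginals does not imply closeness of path statistics such as peak or cumulative demand. To control these we need one coupling for the whole path. Define

$$
u_*=\Phi(-\rho/2),\qquad \bar h(u)=h(\min\{u,1-u,u_*\}),\qquad \bar U(\mu)=\int_{\mathbb R}\bar h(G(r))\,dr.
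$$

**Theorem 4.** *Let $g_\sigma(x)$ take values in $\mathbb R^\tau$ and have marginals $\mu_1,\dots,\mu_\tau$. For every $\|\delta\|_2\le\eta$, there is a coupling $(Y,Y')$ of $g_\sigma(x)$ and $g_\sigma(x+\delta)$ with $\mathbb E|Y_t-Y'_t|\le\bar U(\mu_t)$ for all $t$. In particular,*

$$
W_1\big(g_\sigma(x),g_\sigma(x+\delta)\big)\le\sum_{t=1}^\tau\bar U(\mu_t). \tag{6}
$$

*Conversely, for any prescribed marginals, the supremum of the left side over forecasters and perturbations is at least*

$$
\sum_{t=1}^\tau V_1(\mu_t)\ \ge\ \max\Big\{\frac12,\ 1-7\rho^{2/3}\Big\}\sum_{t=1}^\tau\bar U(\mu_t). \tag{7}
$$

The factor in (7) holds for all horizons and all marginals, including heavy-tailed ones.

**Corollary 5.** *Suppose $g_\sigma(x')$ has a finite first moment for every $x'$ near $x$. Let $G_t$ be the cdf of $\mu_t$. Then*

$$
\limsup_{\|\delta\|_2\to0}\frac{W_1(g_\sigma(x),g_\sigma(x+\delta))}{\|\delta\|_2}\le\frac1\sigma\sum_{t=1}^\tau\int_{\mathbb R}\phi\big(\Phi^{-1}(G_t(r))\big)\,dr.
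$$

Since $\phi(\Phi^{-1}(u))\ge2\phi(0)\min\{u,1-u\}$, the hypothesis of (1) implies this moment condition. The case $\tau=1$ therefore contains the main theorem of Yoon et al. (2022).

## 5 COMPARISON WITH THE INTEGRATED BOUND

We always have $\mathrm{Opt}\le U\le\bar U$. The next result measures the first gap.

**Proposition 6.**

1. *If $U(\mu)<\infty$ and $G$ takes values in both $(0,1/2)$ and $(1/2,1)$, then $\mathrm{Opt}(\mu)<U(\mu)$.*
2. *For $\mu=\mathcal N(0,1)$, we have $\mathrm{Opt}(\mu)=\rho$ and $U(\mu)=2\int_0^\rho\Phi(t)\,dt$. Their ratio $U/\mathrm{Opt}$ tends to $2$ as $\rho\to\infty$.*
3. *There is an absolute constant $c>0$ such that, for every sufficiently small $\rho$, some three-point law satisfies $\mathrm{Opt}(\mu)\le(1-c\rho^{2/3})U(\mu)$.*

For a Gaussian forecast, the integrated bound exceeds the optimum by about 37% at $\rho=1$ and 61% at $\rho=2$. Parts 2 and 3 also show that the constant $1/2$ and the exponent $2/3$ in (7) are sharp.

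## 6 CONCLUSION

We have replaced the local bound (1) by an optimal certificate at every radius, computable to any relative accuracy, and by a nearly optimal closed form for whole paths. Optimality is relative to the clean forecast law in Theorem 1 and to its marginals in Theorem 4. Further information, such as gradients, may allow smaller bounds. Our results are theoretical, and we report no experiments. We do not know the sharp convergence rate in (4), or whether the running time can be made polynomial in $1/\varepsilon$.

## A PROOF OF THEORETICAL RESULTS

### A.1 Properties of the Gaussian Testing Curve

**Lemma 7** (Neyman–Pearson; Cohen et al., 2019). *If $\psi:\mathbb R^T\to[0,1]$ is measurable, $u=\mathbb E\psi(x+\sigma Z)$ and $\|\delta\|_2\le\eta$, then $\mathbb E\psi(x+\delta+\sigma Z)\le u+h(u)$.*

Directly from the definition,

$$
h'(u)=e^{-\rho\Phi^{-1}(u)-\rho^2/2}-1,\qquad h(\Phi(z))=\int_0^\rho\phi(z+t)\,dt. \tag{8}
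$$

Thus $h$ is strictly concave and vanishes at $0$ and $1$. Also $h'>-1$, $h'(u_\circ)=1$, $h'(u_*)=0$, and $h(u)>h(1-u)$ for $0<u<1/2$. The function $\bar h$ is concave and symmetric about $1/2$, and

$$
\max\{h(u),h(1-u)\}\le\bar h(u)\le h(u)+h(1-u). \tag{9}
$$

For the second inequality on $[u_*,1/2]$, note that its right side is concave and symmetric, hence nondecreasing there. Integrating it along $G$ gives

$$
\bar U\le J(y\mapsto y)+J(y\mapsto-y)\le2V_0. \tag{10}
$$

Let $u=\Phi(-z)$ with $z\ge\rho$. Differentiating the integral in (8) gives $uh'(u)/h(u)=\bar z\,\Phi(-z)/\phi(z)$ for some $\bar z\in[z-\rho,z]$. The Mills ratio bounds $z/(z^2+1)\le\Phi(-z)/\phi(z)\le z^{-1}-z^{-3}+3z^{-5}$ then yield

$$
1-\frac\rho z-\frac1{z^2}\ \le\ \frac{uh'(u)}{h(u)}\ \le\ 1-\frac1{z^2}+\frac3{z^4}. \tag{11}
$$

### A.2 Reduction to Functions on the Unit Interval

Write $|A|$ for Lebesgue measure and $Q$ for the quantile function of $\mu$. Let $\mathcal D$ be the set of absolutely continuous $D:[0,1]\to\mathbb R$ such that

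$$
D(0)=D(1)=0,\qquad \int_AD'\le h(|A|)\quad\text{for all Borel }A\subset[0,1].
$$

Taking complements gives $\int_AD'\ge-h(1-|A|)\ge-|A|$. Therefore

$$
D'\ge-1\ \text{ a.e.},\qquad |D(u)-D(v)|\le\bar h(|u-v|). \tag{12}
$$

Membership in $\mathcal D$ is preserved when $D'$ is rearranged.

**Lemma 8.** *For every $\mu$,*

$$
\mathrm{Opt}(\mu)=\sup_{\chi\ 1\text{-Lipschitz}}J(\chi)=\sup_{D\in\mathcal D}\int|D(G(r))|\,dr. \tag{13}
$$

*If $\bar U(\mu)<\infty$, then for every 1-Lipschitz $\chi$,*

$$
J(\chi)=\max_{D\in\mathcal D}\ -\int\chi'(r)D(G(r))\,dr. \tag{14}
$$

*Proof.* **A forecaster attaining $J(\chi)$.** Let $Y\sim\mu$, and let $q$ be the quantile function of $\chi(Y)$. On input $x'$, let $f$ sample from the conditional law of $Y$ given

$$
\chi(Y)=q\big(\Phi((x'_1-x_1)/\sigma)\big).
$$

Then $g_\sigma(x)\sim\mu$. Let $\nu$ be the law of $g_\sigma(x+\eta e_1)$. Under $\nu$, the statistic $\chi$ is distributed as $q(\Phi(Z_1+\rho))$, so

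$$
\nu\{\chi>t\}-\mu\{\chi>t\}=h(\mu\{\chi>t\})\quad\text{for all }t. \tag{15}
$$

Applying $\chi$ cannot increase $W_1$. Hence $\mathrm{Opt}\ge W_1(\mu,\nu)\ge J(\chi)$.

If $\bar U=\infty$, all terms of (13) are now infinite, by (10) and because $h$ and $-h(1-\cdot)$ belong to $\mathcal D$. Assume $\bar U<\infty$ for the rest of the proof.

**From a forecaster to $D$.** Let $\nu$ be any perturbed law allowed in Definition 1. By Lemma 7,

$$
\int\psi\,d(\nu-\mu)\le h\Big(\int\psi\,d\mu\Big)\quad\text{for all measurable }\psi:\mathbb R\to[0,1].
$$

In particular, $\nu$ has a density $L$ with respect to $\mu$. Put $D(u)=\int_0^u(L(Q(v))-1)\,dv$. With $\xi$ uniform on $[0,1]$, the choice $\psi(y)=\Pr[\xi\in A\mid Q(\xi)=y]$ gives $\int_AD'\le h(|A|)$. Thus $D\in\mathcal D$. The cdf of $\nu$ is $G+D\circ G$, so $W_1(\mu,\nu)=\int|D(G)|$.

**From $D$ to a statistic.** Given $D\in\mathcal D$, let $\nu$ be the image under $Q$ of the probability measure $(1+D')\,du$. Its cdf is $G+D\circ G$, and $\nu(B)-\mu(B)\le h(\mu(B))$ for every Borel $B$. Both laws have finite first moments, since $\bar h(u)\ge2\bar h(1/2)\min\{u,1-u\}$ and $|D|\le\bar h$. Consequently,

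$$
-\int\chi'(r)D(G(r))\,dr=\int\chi\,d(\nu-\mu)=\int(\nu-\mu)\{\chi>t\}\,dt\le J(\chi).
$$

Equality holds for the $D$ associated with (15), which proves (14). Choosing $\chi'=-\operatorname{sign}D(G)$ gives $\int|D(G)|\le J(\chi)$, which completes (13). ∎

When $\bar U=\infty$, Theorem 1 and the second inequality in (7) are trivial by (10). So is the guarantee of Algorithm 1, whose list contains both constant patterns. In proving these statements we assume $\bar U<\infty$.

### A.3 Proof of Theorem 1

Let $D\in\mathcal D$ be piecewise linear with finitely many pieces. A *block decomposition* consists of zeros $0=a_0<\dots<a_N=1$ of $D$ and a sign for each block $E_i=[a_{i-1},a_i]$. We require $D\ge0$ on positive blocks and $D\le0$ on negative blocks. Write $l_i=|E_i|$.

**Sorting slopes.** Let $I=[a,b]$ be a union of consecutive blocks, and let $\varsigma\in\{\pm1\}$. Arrange the slopes of $\varsigma D$ on $I$ in decreasing order. This produces a concave function $M\ge0$ with $M(a)=M(b)=0$ and

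$$
M(a+|A|)\ge\varsigma\int_AD'\quad\text{for all Borel }A\subset I. \tag{16}
$$

In particular, $M\ge\varsigma D$. Replacing $D$ by $\varsigma M$ on $I$ preserves membership in $\mathcal D$ and makes $I$ a single block.

Suppose a point $v$ splits a block of $I$ into a left piece of length $p$ and a right piece of length $q$. Then

$$
M\ge|D(v)|\ \text{ on }\
\begin{cases}
[a+p,\ b-q]&\text{if the block has sign }\varsigma,\\
[a+q,\ b-p]&\text{if the block has sign }-\varsigma.
\end{cases} \tag{17}
$$

Indeed, $\varsigma D'$ integrates to $|D(v)|$ on one piece and to $-|D(v)|$ on the other. Apply (16) to the first of these pieces, and to the complement in $I$ of the second. This gives (17) at the two endpoints, and concavity gives the rest.

**Lemma 9 (Doubling of blocks).** *For every piecewise linear $D_0\in\mathcal D$, there is a piecewise linear $D\in\mathcal D$ with $|D|\ge|D_0|$ that has either a single block, or a decomposition and an index $1\le m\le N-1$ such that*

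$$
a_i>2a_{i-1}\quad(2\le i\le m),\qquad 1-a_{i-1}>2(1-a_i)\quad(m<i\le N-1). \tag{18}
$$

*Proof.* Among all piecewise linear $D\in\mathcal D$ with $|D|\ge|D_0|$, and all their decompositions, choose one with the fewest blocks. Its signs alternate. Assume $N\ge2$.

For $2\le i\le N-1$, sort the slopes on $I_i=E_{i-1}\cup E_i\cup E_{i+1}$ using the sign of the two outer blocks. Call the result $M_i$. It dominates $|D|$ on the outer blocks. By minimality it cannot also dominate $|D|$ on $E_i$, so some $w_i\in E_i$ satisfies

$$
|D(w_i)|>M_i(w_i). \tag{19}
$$

Put $p_i=w_i-a_{i-1}$ and $q_i=a_i-w_i$. The distances from $w_i$ to the left and right ends of $I_i$ are $l_{i-1}+p_i$ and $l_{i+1}+q_i$. Comparing (19) with (17) for $v=w_i$ shows that one of two mutually exclusive inequalities holds:

$$
\text{type L: }\ q_i>l_{i-1}+p_i,\qquad\qquad \text{type R: }\ p_i>l_{i+1}+q_i.
$$

Type L implies $l_i>l_{i-1}$, and type R implies $l_i>l_{i+1}$. An index of type R therefore cannot be followed by one of type L. So for some $m$, the indices $2,\dots,m$ have type L and the indices $m+1,\dots,N-1$ have type R.

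Fix $3\le i\le m$. We use (17) twice.

First apply it on $I_i$ with $v=w_{i-1}$. Both pieces of $E_{i-1}$ have length at most $l_{i-1}$. Since $i$ has type L, the point $w_i$ is at distance at least $l_{i-1}$ from both ends of $I_i$. Hence

$$
|D(w_i)|>M_i(w_i)\ge|D(w_{i-1})|>M_{i-1}(w_{i-1}).
$$

Next apply it on $I_{i-1}$ with $v=w_i$, which lies in an outer block. By the last display, $w_{i-1}$ must lie outside the interval in (17). Its distance to the right end of $I_{i-1}$ is at least $l_i\ge q_i$. Its distance to the left end must therefore be less than $p_i$, that is,

$$
p_i>l_{i-2}+p_{i-1}.
$$

Starting from $p_2\ge0=a_0$, induction gives $p_i\ge a_{i-2}$ for $2\le i\le m$. For these indices,

$$
l_i\ge q_i>l_{i-1}+p_i\ge a_{i-1},
$$

which is the first half of (18). The reflection $D\mapsto-D(1-\cdot)$ preserves $\mathcal D$ and exchanges the two types, so it gives the second half. ∎

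The remaining task is to remove the small blocks near $0$ and $1$. They cannot simply be discarded, because the tails of $\mu$ may carry most of the integral in (13). We merge them without decreasing $|D|$ anywhere, and pay by slightly violating the constraints.

**Lemma 10 (Merging the tails).** *For every piecewise linear $D_0\in\mathcal D$ and $j\ge1$, some $\hat D\in\mathcal D$ has at most $2j+2$ blocks and satisfies $|D_0|\le(1+2^{-j}/\beta)|\hat D|$.*

*Proof.* Take $D$ and $m$ from Lemma 9. If $D$ has a single block, there is nothing to prove.

**Construction.** If $m\le j+1$, leave $[0,a_m]$ unchanged. Otherwise, choose $i\in\{m-j,m-j+1\}$ such that $E_i$ is positive. Then $2\le i\le m$, and (18) gives

$$
a_i>2a_{i-1},\qquad a_{i-1}\le2^{-j}a_m.
$$

Sort the slopes on $[0,a_i]$ with the positive sign to obtain $M\ge D$. Put $H=\max_{[0,a_i]}(-D)$. By (12), $-D(u)\le\min\{u,H\}$ on $[0,a_{i-1}]$, and $0\le H\le a_{i-1}$.

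There is a point $b\in[a_{i-1},a_i]$ with $M(b)\ge H$. If $H=0$, take $b=a_i$. Otherwise, apply (17) at a point where $D=-H$, and take $b=a_i-p$. Here $p\le a_{i-1}$, so $b>a_{i-1}$.

Define

$$
\tilde M(u)=
\begin{cases}
\max\{M(u),\min\{u,H\}\},&0\le u\le b,\\
M(u),&b\le u\le a_i.
\end{cases}
$$

This function is continuous and piecewise linear. It vanishes at both ends and dominates $|D|$ on $[0,a_i]$. Replacing $D$ by $\tilde M$ leaves $m-i+1\le j+1$ blocks in $[0,a_m]$.

Carry out the reflected construction on $[a_m,1]$, and call the resulting function $\tilde D$. It has at most $2j+2$ blocks, and $|\tilde D|\ge|D_0|$.

**Checking the constraints.** Let $D_1\in\mathcal D$ be the function obtained from the sorting steps alone. Almost everywhere, $\tilde D'$ equals $D_1'$ or has been changed to $0$ or $1$. It has been changed to $1$ on a set of measure at most $2^{-j}a_m+2^{-j}(1-a_m)=2^{-j}$. Every Borel set $A$ therefore contains disjoint sets $A_0,A_1$ with

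$$
\int_A\tilde D'=\int_{A_0}D_1'+|A_1|\le h(|A_0|)+|A_1|,\qquad |A_1|\le2^{-j}. \tag{20}
$$

There are three cases.

- If $|A|\le u_\circ$, the bound in (20) is at most $h(|A|)$, because $h'\ge1$ on $(0,u_\circ]$.
- If $u_\circ\le|A|\le u_*$, it is at most $h(|A|)+2^{-j}\le(1+2^{-j}/\beta)h(|A|)$, because $h$ increases on $[0,u_*]$.
- If $|A|\ge u_*$, apply the identity in (20) to $A^c$. It gives a set $B\subset A^c$ with
$$
\int_A\tilde D'=-\int_{A^c}\tilde D'\le-\int_BD_1'\le h(1-|B|)\le h(|A|),
$$
because $h$ decreases on $[u_*,1]$.

Hence $\hat D=\tilde D/(1+2^{-j}/\beta)$ belongs to $\mathcal D$. ∎

*Proof of Theorem 1.* The lower bound follows from (13).

For the upper bound, let $D\in\mathcal D$, and let $D_n$ be its linear interpolant at the points $i/n$. Given $A$, let $\psi$ be the average of $\mathbf 1_A$ on each cell. By concavity of $h$,

$$
\int_AD_n'=\int\psi D'\le\int_0^1h(|\{\psi>t\}|)\,dt\le h(|A|),
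$$

so $D_n\in\mathcal D$. Since $D_n\to D$ pointwise, Fatou's lemma allows us to restrict the last supremum in (13) to piecewise linear functions. Lemma 10 now gives

$$
\mathrm{Opt}(\mu)\le\Big(1+\frac{2^{-j}}\beta\Big)\sup\Big\{\int|D(G)|:\ D\in\mathcal D\text{ has at most }2j+2\text{ blocks}\Big\}. \tag{21}
$$

For such a $D$, let $s$ record the signs of its blocks. Since $G$ is monotone, $\chi_s$ has at most $2j+1$ turning points. By (14), $\int|D(G)|\le J(\chi_s)\le V_{2j+1}$. ∎

### A.4 Proof of Corollary 2 and Inequality (5)

Let $D\in\mathcal D$ have at most $2j+2$ blocks. Set $s=1$ below $u_1$ and $s=-1$ from $1-u_1$ onward. On each grid cell in between, let $s$ be the sign of a block containing the left endpoint of the cell. This pattern has at most $2j+3$ changes. We claim that

$$
|D|-sD\le2\varepsilon\bar h. \tag{22}
$$

Since $h'(u_1)=1/\varepsilon$, (12) gives $-D(u)\le u\le\varepsilon\bar h(u)$ for $u\le u_1$. The upper tail is symmetric.

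Now suppose $s(u)D(u)<0$ in a grid cell, and put $v=\min\{u,1-u\}$. Then $D$ vanishes somewhere in that cell, whose length is at most $\theta v$. So $|D(u)|\le h(\theta v)$ by (12). Let $v_0=\Phi(-2-4\rho)$. By (11), $h(w)/\sqrt w$ is nondecreasing on $(0,v_0]$. Therefore

$$
h(\theta v)=h(\varepsilon^2v_0v)\le\varepsilon h(v_0v)\le\varepsilon\bar h(u),
$$

which proves (22).

By (22), (14) and (10),

$$
\int|D(G)|\le J_{\max}+2\varepsilon\bar U\le J_{\max}+4\varepsilon\,\mathrm{Opt}.
$$

Combining this with (21) and $2^{-j}/\beta\le\varepsilon$ gives $(1-5\varepsilon)\mathrm{Opt}\le J_{\max}\le\mathrm{Opt}$. The accuracy claim follows.

The grid has $O_\rho(\varepsilon^{-2}\log^2(1/\varepsilon))$ points and $j=O_\rho(\log(1/\varepsilon))$. There are thus $\exp(O_\rho(\log^2(1/\varepsilon)))$ patterns. For each one, (3) is evaluated by sorting the $n$ values of $\chi_s$.

Finally, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\Pr[\sup|G-\hat G|>d]\le2e^{-2nd^2}=\alpha$, where $\hat G$ is the empirical cdf. Outside this event, (12) and (13) give (5). ∎

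### A.5 Proof of Proposition 3

For $D\in\mathcal D$ and $0<a,b<1/2$, the constraints defining $\mathcal D$ give

$$
\begin{aligned}
D(a)-D(1-b)&\le h(a+b),\\
D(a)+D(1-b)&\le h(a)+h(1-b),\\
-D(a)+|D(1-b)|&\le h(1-a)+h(b).
\end{aligned} \tag{23}
$$

Let $\Gamma(a,b)=h(a+b)-h(a)-h(1-b)$. We have $h(1-b)=b-\omega(b)$, where $\omega(b)=\Phi(\Phi^{-1}(b)-\rho)$. Gaussian tail asymptotics give $\omega(b)/b\to0$ and $\omega(b)/b^2\to\infty$ as $b\to0$.

Since $h'(u_\circ)=1$, it follows that $\Gamma(u_\circ,b)>0$ for small $b$. For each fixed $a>u_\circ$, it follows that $\Gamma(a,b)<0$ for small $b$. By continuity, $\Gamma$ takes both signs arbitrarily near $(u_\circ,0)$ within the region $a>u_\circ$, $b>0$.

**The law.** Put $K=2k+2$. Choose points $(a_i,b_i)$ in this region successively for $i=1,\dots,K$, so that $a_1+b_1<1/2$ and

$$
d_i:=(-1)^i\,\Gamma(a_i,b_i)>0,\qquad a_{i+1}+b_{i+1}<a_i,\qquad b_{i+1}<\min\Big\{b_i,\frac{d_i}{8K}\Big\}.
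$$

Set $b_{K+1}=0$. At $(a_i,b_i)$, let $m_i$ be the larger of the first two bounds in (23), so that the smaller is $m_i-d_i$. Since $h(1-u_\circ)<h(u_\circ)$, we may take all the points close enough to $(u_\circ,0)$ that the third bound is at most $m_i-d_i$.

Let the cdf of $\mu$ take the values

$$
a_K<\dots<a_1<1-b_1<\dots<1-b_K
$$

on consecutive intervals, where both intervals with index $i$ have length $1/d_i$. Let it equal $0$ before these intervals and $1$ after them.

**Lower bound on $\mathrm{Opt}$.** Obtain $D'$ from $h'$ by exchanging its values on $[a_i,a_i+b_i-b_{i+1}]$ and $[1-b_i,1-b_{i+1}]$, for every even $i$. These intervals are disjoint and lie in $[u_\circ,1]$, where $|h'|\le1$. The resulting $D$ belongs to $\mathcal D$.

For even $i$, integrating over $[0,a_i]\cup[1-b_i,1]$ gives

$$
D(a_i)-D(1-b_i)=h(a_i+b_i-b_{i+1})-h(1-b_{i+1})\ge m_i-2b_{i+1}.
$$

For odd $i$, only exchanges with larger index affect $D(a_i)$ and $D(1-b_i)$. Together they change each value by at most $2b_{i+1}$, so $D(a_i)+D(1-b_i)\ge m_i-4b_{i+1}$. By (13),

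$$
\mathrm{Opt}(\mu)\ge\sum_i\frac{m_i}{d_i}-\frac12.
$$

**Upper bound on $V_k$.** Let $\chi$ have slopes $\pm1$ and at most $k$ turning points, and take $D$ attaining (14). Index $i$ contributes

$$
\big(\alpha_iD(a_i)+\alpha_i'D(1-b_i)\big)/d_i,
$$

where $\alpha_i,\alpha_i'\in[-1,1]$ are the averages of $-\chi'$ over its two intervals. By (23), this is at most $m_i/d_i$.

Group the $K$ right-hand intervals into $k+1$ consecutive pairs. On one pair, $\chi$ is affine. That pair contains an even index with $\alpha_i'=1$ or an odd index with $\alpha_i'=-1$. By (23), this index contributes at most $(m_i-d_i)/d_i$. Hence

$$
V_k(\mu)\le\sum_i\frac{m_i}{d_i}-1<\mathrm{Opt}(\mu).\qquad∎
$$

### A.6 Proof of Theorem 4

**The coupling.** Assume $\delta\ne0$. Let $\gamma,\gamma'$ be the densities of $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x+\delta,\sigma^2I)$. Let $\mathcal R$ be the hyperplane reflection exchanging their centers, and put $\Omega=\{\gamma'>\gamma\}$.

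Couple the two noisy inputs by placing mass $\min\{\gamma,\gamma'\}(w)\,dw$ at $(w,w)$. For $w\in\Omega$, also place mass $(\gamma'-\gamma)(w)\,dw$ at $(\mathcal Rw,w)$. Use a common output of $f$ when the inputs agree, and independent outputs otherwise.

For a Borel set $B\subset\mathbb R^\tau$, put $\psi(w)=\Pr[f(w)\in B]$ and $u=\Pr[Y\in B]$. A union bound gives

$$
\Pr[\mathbf 1_B(Y)\ne\mathbf 1_B(Y')]\le\int(\gamma'-\gamma)\vartheta,\qquad \vartheta=\mathbf 1_\Omega\min\{1,\psi+\psi\circ\mathcal R\}. \tag{24}
$$

On $\Omega$ we have $\gamma\le\gamma\circ\mathcal R$, so $\int\gamma\vartheta\le\int\gamma\psi=u$. By Lemma 7, the right side of (24) is at most $\max_{v\le u}h(v)=h(\min\{u,u_*\})$. Applying the same argument to $B^c$ yields

$$
\Pr[\mathbf 1_B(Y)\ne\mathbf 1_B(Y')]\le\bar h(u). \tag{25}
$$

Take $B=\{y:y_t\le r\}$ and integrate over $r$. This gives $\mathbb E|Y_t-Y_t'|\le\bar U(\mu_t)$, and hence (6).

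**The converse.** Apply the construction in Lemma 8 to each coordinate, with the common perturbation $\eta e_1$. The joint distance is at least the sum of the marginal distances, so its supremum is at least $\sum_tV_1(\mu_t)$.

By (10), it remains to prove $V_1\ge(1-7\kappa)\bar U$ for a scalar law, where $\kappa=\rho^{2/3}<1/7$. We do this by averaging $J(|\cdot-c|)$ over several centers $c$ in the upper tail. Put

$$
z_0=\rho^{-1/3},\qquad u_0=\Phi(-z_0),\qquad K=\lceil1/\kappa\rceil,\qquad s_i=4^{-i}u_0\quad(1\le i\le K).
$$

On $(0,u_0]$ we have $h=\bar h$, and (11) gives $uh'(u)/h(u)\ge1-2\kappa\ge1/2$. Consequently $h(s_{i+1})\le h(s_i)/2$. Also, for $a,b\le u_0/2$,

$$
h(a+b)\ge2^{1-2\kappa}h\Big(\frac{a+b}2\Big)\ge(1-3\kappa)\big(\bar h(a)+\bar h(b)\big). \tag{26}
$$

We next claim that

$$
h\ge(1-3\kappa)\bar h\quad\text{on }[0,1-s_K]. \tag{27}
$$

The bound $\phi(z)/\Phi(-z)\ge z$ gives $\Phi(-5z_0/2)\le u_0e^{-21z_0^2/8}$. This is at most $s_K$, because $K\le8z_0^2/7$. It therefore suffices to consider $u=\Phi(z)$ with $z\le5z_0/2$. If $z\le-\rho/2$, then $h(u)=\bar h(u)$. Otherwise,

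$$
\bar h(u)=\int_0^\rho\phi(z+t-d)\,dt,\qquad d=\min\{z+\rho/2,\rho\}\in[0,\rho].
$$

For $0\le t\le\rho$, the ratio $\phi(z+t)/\phi(z+t-d)$ is at least $e^{-\rho(5z_0/2+\rho)}\ge1-3\kappa$. Comparing with (8) proves (27).

Fix $i$ and put $c_i=Q(1-s_i)$. For $t>0$, write

$$
a=G(c_i-t)<1-s_i,\qquad b=1-G(c_i+t)\le s_i.
$$

Then

$$
J(|\cdot-c_i|)=\int_0^\infty h(a+b)\,dt,\qquad \bar U=\int_0^\infty\big(\bar h(a)+\bar h(b)\big)\,dt.
$$

When $a\le u_0/2$, we use (26). When $a>u_0/2$, concavity and (27) give

$$
h(a+b)\ge h(a)-h(1-b)\ge(1-3\kappa)\big(\bar h(a)+\bar h(b)\big)-2h(s_i).
$$

In this second case $s_i<a<1-s_i$. Therefore

$$
J(|\cdot-c_i|)\ge(1-3\kappa)\bar U-2\int h(s_i)\,\mathbf 1\{s_i<G(r)<1-s_i\}\,dr.
$$

For each $r$, the sum over $i$ of the last integrand is at most twice its largest term, and hence at most $2\bar h(G(r))$. Averaging over $i$ gives

$$
V_1\ge(1-3\kappa-4/K)\bar U\ge(1-7\kappa)\bar U.\qquad∎
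$$

### A.7 Proof of Corollary 5

By translation and scaling, take $x=0$ and $\sigma=1$. Use the coupling of Section A.6 with $\rho=\|\delta\|_2$. Let $P_{t,\delta}(r)$ be the probability that exactly one of $Y_t,Y_t'$ is at most $r$. By (25) and (8),

$$
\limsup_{\delta\to0}P_{t,\delta}(r)/\rho\le\phi\big(\Phi^{-1}(G_t(r))\big).
$$

To integrate this inequality we need a dominating function. Choose $a>0$ such that $g_\sigma$ has finite first moments on $S=\{\pm ae_1,\dots,\pm ae_T\}$. Let $\gamma_v$ be the density of $\mathcal N(v,I)$. For $\rho\le1$,

$$
\Big|\frac{\gamma'(w)}{\gamma(w)}-1\Big|\le\rho(1+\|w\|_2)e^{\rho\|w\|_2},\qquad
\sum_{v\in S}\frac{\gamma_v(w)}{\gamma(w)}\ge e^{-a^2/2+a\|w\|_2/\sqrt T}.
$$

So for all sufficiently small $\rho$, we have $|\gamma'-\gamma|\le C\rho\sum_{v\in S}\gamma_v$, with $C$ independent of $\delta$.

The right side of (24) is at most $\int|\gamma'-\gamma|\psi$. Apply this with $B=\{y_t>r\}$ for $r\ge0$, and with $B=\{y_t\le r\}$ for $r<0$. We obtain

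$$
P_{t,\delta}(r)/\rho\le C\sum_{v\in S}\Pr\big[|g_\sigma(v)_t|\ge|r|\big],
$$

which is integrable in $r$. Since $W_1\le\sum_t\int P_{t,\delta}(r)\,dr$, the reverse Fatou lemma finishes the proof. ∎

### A.8 Proof of Proposition 6

**Part 1.** By strict concavity and $h(1-u)<h(u)$ on $(0,1/2)$, all three bounds in (23) are strictly below $h(a)+h(b)$. Thus

$$
|D(a)|+|D(1-b)|\le h(a)+h(b)-\Delta(a,b),
$$

where $\Delta>0$ is continuous and does not depend on $D$. By right continuity, there are two intervals of equal positive length on which $G$ lies in $(0,1/2)$ and in $(1/2,1)$, respectively. Pair their points by translation and integrate this inequality. Everywhere else, use $|D(u)|\le h(\min\{u,1-u\})$. Then (13) gives $\mathrm{Opt}<U$.

**Part 2.** For $\mu=\mathcal N(0,1)$, the inequality of Talagrand (1996) gives $W_1(\mu,\nu)\le\sqrt{2\,\mathrm{KL}(\nu\|\mu)}$. By data processing, every perturbed law satisfies $\mathrm{KL}(\nu\|\mu)\le\rho^2/2$. Hence $\mathrm{Opt}\le\rho$, and $\chi(y)=y$ attains this value. Moreover,

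$$
U=2\int_0^\infty\big(\Phi(\rho-z)-\Phi(-z)\big)\,dz=2\int_0^\rho\Phi(t)\,dt.
$$

**Part 3.** Put $\kappa=\rho^{2/3}$, $z_0=\rho^{-1/3}$ and $s=\Phi(-z_0)/2$. Let $\mu$ have masses $s,1-2s,s$ at $-1,0,1$. Then $U=2h(s)$, and (13) and (23) give

$$
\mathrm{Opt}\le\max\{h(2s),\ h(s)+h(1-s)\}.
$$

For small $\rho$, every $u\in[s,2s]$ equals $\Phi(-z)$ for some $z\in[z_0,2z_0]$. On this interval, (11) gives $uh'(u)/h(u)\le1-\kappa/8$. Hence $h(2s)\le2^{1-\kappa/8}h(s)$.

Now write $s=\Phi(-z)$, so that $z\ge z_0$. For $0\le t\le\rho$,

$$
\frac{\phi(z+t)}{\phi(z+t-\rho)}\le e^{-\rho z_0+\rho^2/2}\le e^{-\kappa/2}.
$$

By (8), $h(1-s)\le e^{-\kappa/2}h(s)$. Both terms in the maximum are therefore at most $(1-c\kappa)U$ for an absolute constant $c>0$. ∎
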